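# The asymptotic value of semidefinite programming bounds for the bandwidth of Cartesian powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, E.-Nagy and Sotirov obtained lower bounds on graph bandwidth and cyclic bandwidth from semidefinite programming (SDP) relaxations of the quadratic assignment problem. We determine the asymptotic value of these bounds on the Cartesian powers $H^d$, $d\to\infty$, of any fixed connected graph $H$ with at least two vertices. Their two bandwidth bounds recover the same fraction of the bandwidth. This fraction is at most $\sqrt{2/\pi}$, with equality for hypercubes and for powers of a path. Complete branching on $n^{1-\delta}$ of the $n$ vertices, for fixed $\delta>0$, does not improve it, and the cyclic relaxation gives half as much. In contrast, a level of the Lasserre hierarchy that depends only on $H$ and $\varepsilon$ recovers a fraction $1-\varepsilon$ for all large $d$.

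**Keywords:** Graph bandwidth, cyclic bandwidth, semidefinite programming, Cartesian powers, spread constant

## 1 Introduction

A numbering of a simple graph $G=(V,E)$ on $n$ vertices is a bijection $\phi:V\to\{1,\dots,n\}$. The bandwidth of $G$ is

$$\mathrm{bw}(G)=\min_\phi\max_{uv\in E}|\phi(u)-\phi(v)|.$$

Measuring distances modulo $n$ gives the cyclic bandwidth $\mathrm{cbw}(G)$. Since computing $\mathrm{bw}(G)$ is NP-hard [17], many lower bounds have been proposed, including:

- the eigenvalue bound of Helmberg et al. [13];
- the SDP bound of Blum et al. [4];
- SDP bounds based on vertex partitions [7, 18, 20];
- the bounds $\mathrm{bw}_{ZKRW}\le\mathrm{bw}_{dKS}$ of De Klerk, E.-Nagy and Sotirov [8].

The bound $\mathrm{bw}_{ZKRW}$ comes from the relaxation of the quadratic assignment problem (QAP) by Zhao et al. [22], and $\mathrm{bw}_{dKS}$ adds branching on one vertex. Both are tight for paths, cliques and complete bipartite graphs. For the hypercube $Q_5$, of bandwidth 13, they equal 11 and 12 [8].

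Hypercubes and Hamming graphs have remained standard test instances [7, 20]. To our knowledge, however, the quality of the QAP bounds on these graphs has only been studied numerically, in small dimensions. The closest theoretical work concerns the traveling salesman problem: Gutekunst and Williamson [10] showed that an SDP with the same feasible set as the cyclic relaxation of [8] has unbounded integrality gap.

We ask what fraction of the bandwidth the QAP bounds recover in high dimension. We also examine a shortcut taken in [8]. There, $\mathrm{bw}_{ZKRW}$ is computed for trees and grids from the much smaller cyclic relaxation, because these graphs satisfy $\mathrm{cbw}=\mathrm{bw}$. Does this equality pass to the relaxations?

### Main results and outline

Throughout, $H$ is a fixed connected graph on $q\ge2$ vertices, and $H^d$ is its $d$-th Cartesian power, with $n=q^d$ vertices. Section 2 describes the relaxations. In Section 3 we introduce a semidefinite analogue $c^*(H)$ of the spread constant $c(H)$ of Alon, Boppana and Spencer [1], and compute it for cliques and paths.

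Sections 4 and 5 prove the main result (Theorem 9). As $d\to\infty$,

$$\mathrm{bw}_{ZKRW}(H^d)\sim\mathrm{bw}_{dKS}(H^d)\sim2\,\mathrm{cbw}_{ZKRW}(H^d)\sim\frac{n}{\pi\sqrt{c^*(H)\,d}},$$

where $\mathrm{cbw}_{ZKRW}$ is the cyclic bound. The same value results from complete branching on at most $n^{1-\delta}$ vertices, for any fixed $\delta>0$.

In Section 6 we show that a level of the Lasserre hierarchy independent of $d$ is within a factor $1-\varepsilon$ of $\mathrm{bw}(H^d)$ for large $d$ (Theorem 12). Section 7 draws the consequences. On hypercubes, for instance, the QAP bounds tend to $79.8\%$ of the bandwidth. The cyclic relaxation tends to $39.9\%$, although $\mathrm{cbw}=\mathrm{bw}$ there.

### Notation

We write $I$, $J$ and $\mathbf 1$ for the identity matrix, the all-ones matrix and the all-ones vector, and $X\succeq0$ if $X$ is positive semidefinite (PSD). The letters $a,b$ denote vertices of $H$. For $u,v\in V(H^d)$, the number of coordinates in which they differ is $h=h(u,v)$, and $t=t_{uv}=h/d$.

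A Euclidean distance matrix (EDM) has the form $S_{ab}=|y_a-y_b|^2$. Equivalently, it is symmetric, has zero diagonal, and is negative semidefinite on $\mathbf 1^\perp$. We put $\operatorname{Var}S=\frac1{2q^2}\sum_{a,b}S_{ab}$, which equals $\frac1q\sum_a|y_a|^2$ if $\sum_ay_a=0$.

## 2 SDP relaxations for graph bandwidth

### 2.1 The QAP bounds in vector form

The relaxation in [8, (7)] has a nonnegative PSD matrix $Y$ indexed by pairs (vertex, position). Its entries sum to $n^2$, and

$$\textstyle\sum_iY_{vi,vi}=\sum_vY_{vi,vi}=1,\qquad Y_{vi,vj}=Y_{ui,vi}=0\quad(i\ne j,\ u\ne v).$$

We work with Gram vectors, and allow coarser labels. A *vector numbering* with labels $1,\dots,B$ consists of a unit vector $x_0$ and vectors $x_{v,i}$ such that:

1. $\sum_ix_{v,i}=x_0$, and $\langle x_{v,i},x_{v,j}\rangle=0$ for $i\neq j$;
2. all inner products $\langle x_{u,i},x_{v,j}\rangle$ are nonnegative;
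3. $\sum_vx_{v,i}=n_ix_0$ for some real numbers $n_i$, called the *sizes*.

Its *width* is the largest $|i-j|$ for which $\langle x_{u,i},x_{v,j}\rangle>0$ on some edge $uv$. Its *cyclic width* is defined likewise, with distances modulo $B$. A vertex $u$ is *fixed* if $x_{u,i}=x_0$ for some $i$. The numbering is *full* if $B=n$ and all sizes are 1.

The feasible matrices $Y$ are exactly the Gram matrices of full vector numberings. Indeed, the sums $\sum_ix_{v,i}$ and $\sum_vx_{v,i}$ are unit vectors, and the condition on the sum of the entries forces them to coincide.

The bound $\mathrm{bw}_{ZKRW}$ is the least width of a full vector numbering. The bound $\mathrm{cbw}_{ZKRW}$ is the least cyclic width; its symmetry-reduced form is [8, (19)]. For $U\subseteq V$, let $\mathrm{bw}_U$ be the least width of a full vector numbering in which all vertices of $U$ are fixed. This is the bound obtained by branching over all placements of $U$, and $\mathrm{bw}_{dKS}=\max_u\mathrm{bw}_{\{u\}}$.

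Listing $\mathbb Z_B$ in the order $0,1,-1,2,-2,\dots$ gives the *folding* bijection $\mathbb Z_B\to\{1,\dots,B\}$, which at most doubles distances. Therefore

$$\mathrm{bw}_{ZKRW}\le2\,\mathrm{cbw}_{ZKRW},\qquad\mathrm{bw}_{ZKRW}\le\mathrm{bw}_U\le\mathrm{bw}.\tag{1}$$

Labels can be merged by adding their vectors. They can also be split.

**Lemma 1** *Suppose that $G$ has a vector numbering of width (cyclic width) at most $K$, with all sizes in $[3,s]$. Then it has a full one of width (cyclic width) at most $(K+3)s$. In the linear case, if $x_{u,1}=x_0$ for all $u\in U$ and $n_1\ge|U|+3$, then all vertices of $U$ can be kept fixed.*

**Proof.** Consider a label with vectors $x_v$ and size $\nu=\nu_1+\nu_2$, where $\nu_1,\nu_2\ge1$. The matrix $W_{uv}=\langle x_u,x_v\rangle$ is nonnegative and has row sums $\nu W_{uu}$. Hence $\nu\operatorname{Diag}(W_{uu})-W$ is a weighted Laplacian. Take Gram vectors $z_v$ for it in a new orthogonal space; they sum to zero. Put

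$$x_v'=\frac{\nu_1}{\nu}x_v+\lambda z_v,\qquad x_v''=\frac{\nu_2}{\nu}x_v-\lambda z_v,\qquad\lambda^2=\frac{\nu_1\nu_2}{\nu^2(\nu-1)}.$$

Then $\langle x_v',x_v''\rangle=0$. For $u\neq v$, each new inner product is a nonnegative multiple of the old one, because $\lambda\le\min(\nu_1,\nu_2)/\nu$. So the label has been split into two labels, of sizes $\nu_1$ and $\nu_2$.

Now represent the labels as consecutive intervals of $[0,n]$, of lengths $n_i$. Split each interval at an integer at distance at least 1 from both ends. Merge the two pieces that meet at each old interior endpoint, and split the results into unit intervals. Each unit interval lies at most one old interval away from any old label it descends from. This gives the bound on the width.

For the last statement, first remove $U$ and the segment $[0,|U|]$. At the end, assign the first $|U|$ positions to $U$. ■

### 2.2 Higher levels

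For a given $k$, consider the polynomials

$$X_{vi}^2-X_{vi},\quad X_{vi}X_{vj}\ (i\ne j),\quad\textstyle\sum_iX_{vi}-1,\quad\sum_vX_{vi}-1,\quad X_{ui}X_{vj}\ (uv\in E,\ |i-j|>k).$$

Level $r$ of the Lasserre hierarchy [15] asks for a linear functional $\mathcal E$ on polynomials of degree at most $2r$. It must satisfy $\mathcal E1=1$, be nonnegative on squares, and vanish on multiples of the listed polynomials. This is an SDP of size $n^{O(r)}$. We denote the least feasible $k$ by $\mathrm{bw}^{(r)}(G)$. Clearly $\mathrm{bw}^{(r)}(G)\le\mathrm{bw}(G)$.

## 3 A semidefinite spread constant

The spread constant $c(H)$ is the largest variance, under the uniform distribution, of a 1-Lipschitz function $f:V(H)\to\mathbb R$ [1]. We relax it by keeping only the distributions of the differences $f(a)-f(b)$.

A *kernel* on $H$ is a family of probability measures $p_{ab}=p_{ba}$ on $\mathbb R$, symmetric about 0 and with finite second moments $S_{ab}$, such that $p_{aa}=\delta_0$ and

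$$\hat p(\xi):=\Big(\int\cos(\xi x)\,dp_{ab}(x)\Big)_{a,b}\succeq0\qquad\text{for all }\xi\in\mathbb R.$$

It has *width* $K$ if $p_{ab}$ is supported in $[-K,K]$ for every edge $ab$. Since $\hat p(\xi)=J-\frac12\xi^2S+o(\xi^2)$, the matrix $S$ is an EDM. We call $\operatorname{Var}S$ the *variance* of the kernel, and define

$$c^*(H)=\sup\{\operatorname{Var}S:\ p\text{ is a kernel of width }1\}.$$

The laws of $\pm(f(a)-f(b))$ form a kernel. Together with the triangle inequality for $\sqrt{S_{ab}}$, this gives

$$0<c(H)\le c^*(H)\le\frac1{2q^2}\sum_{a,b}\operatorname{dist}(a,b)^2.\tag{2}$$

A kernel is *strict* if it is supported on $\mathbb Z$ and $\hat p(\xi)\succeq c_0\xi^2I$ for $|\xi|\le\pi$ and some $c_0>0$. In that case $S$ is negative definite on $\mathbf 1^\perp$.

We will use the following fact. If $S$ ranges over a compact set of matrices that are negative definite on $\mathbf 1^\perp$, then there is $c_0>0$ such that

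$$J-sS\succeq c_0sI\qquad\text{for all small }s>0.\tag{3}$$

This holds because $AJ-S\succeq c_0I$ for a large constant $A$.

**Lemma 2** *Let $p$ be a kernel of width 1. Let $D$ be an EDM with $D_{ab}\ge S_{ab}$ for all $a,b$, with equality on edges. For every $\varepsilon>0$ there are strict kernels of arbitrarily large integer width $K$ and variance at least $K^2(\operatorname{Var}D-\varepsilon)$. In particular, $\operatorname{Var}D\le c^*(H)$.*

**Proof.** Dilate $p$ by a large integer $L$. Then split the mass at each point between the two nearest integers, preserving its mean. By Poisson summation, the new transform is

$$\sum_{j\in\mathbb Z}\Big(\frac{\sin(\xi/2)}{\xi/2+\pi j}\Big)^2\hat p\big(L(\xi+2\pi j)\big)\succeq0.$$

The second moments become $L^2S+\Theta$, where $\Theta$ has zero diagonal and entries in $[0,\frac14]$.

Next convolve each off-diagonal measure twice with the uniform distribution $\mu$ on $\{-q,\dots,q\}$. This turns the transform $\hat p$ into $\hat\mu^2\hat p+(1-\hat\mu^2)I$. The result is a strict kernel $p'$ of width $K=L+2q$. Its second moments are $S'=L^2S+\Theta+s_0(J-I)$, with $s_0=2q(q+1)/3$. Put $D'=S'+L^2(D-S)$. Both $S'$ and $D'$ are negative definite on $\mathbf 1^\perp$, since $\|\Theta\|<s_0$.

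Finally, for a large integer $N$, convolve $p'_{ab}$ with the probability measure that has mass $(D'-S')_{ab}/(2N^2)$ at each of $\pm N$ and the remaining mass at 0. The edges are unaffected, and the second moments become $D'$. As $\xi\to0$, the new transform equals

$$J-\tfrac12\xi^2\big((1-s)S'+sD'\big)+o(\xi^2),\qquad s=\frac{2(1-\cos N\xi)}{(N\xi)^2}\in[0,1],$$

uniformly in $N$. By (3), the inequality required for strictness holds on an interval $|\xi|\le\xi_0$ that does not depend on $N$. It also holds for $\xi_0\le|\xi|\le\pi$ when $N$ is large, because the transform has changed by $O(N^{-2})$. The variance is $\operatorname{Var}D'\ge L^2\operatorname{Var}D$. ■

**Proposition 3** *For paths, $c^*(P_q)=c(P_q)=(q^2-1)/12$. For cliques, $c^*(K_q)=1/4$ and $c(K_q)=\lfloor q^2/4\rfloor/q^2$.*

**Proof.** For $P_q$, the function $f(a)=a$ attains the upper bound in (2).

For $K_q$, a 1-Lipschitz function has its values in an interval of length 1. By convexity the variance is largest when only the endpoints are used, which gives $c(K_q)$. Since $x^2\le(1-\cos\pi x)/2$ on $[-1,1]$, every kernel of width 1 satisfies

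$$\textstyle\sum_{a,b}S_{ab}\le\frac12\big(q^2-\mathbf 1^T\hat p(\pi)\mathbf 1\big)\le q^2/2.$$

Equality holds if each off-diagonal measure has mass $q/(4q-4)$ at each of $\pm1$ and the rest at 0. This is a kernel, because the off-diagonal entries of $\hat p(\xi)$ are equal and lie in $[-1/(q-1),1]$. ■

## 4 A lower bound for Cartesian powers

**Proposition 4** *As $d\to\infty$, $\ \mathrm{bw}_{ZKRW}(H^d)\ge(1-o(1))\,n/\big(\pi\sqrt{c^*(H)d}\big)$.*

**Proof.** Suppose that, along a subsequence, $H^d$ has full vector numberings of width $wn$ with $w\sqrt d$ bounded. Put $\theta_i=\pi(i-\frac12)/n$.

A *fibre* is a copy of $H$ obtained by fixing all coordinates but one. Average $\langle x_{u,i},x_{v,j}\rangle$ over all fibres, where $u,v$ are the copies of $a,b$. This defines a probability distribution on pairs $(\theta,\theta')=(\theta_i,\theta_j)$, whose expectation we denote by $\mathbb E_{ab}$. For every function $F$, the matrix $\mathbb E_{ab}F(\theta)F(\theta')$ is PSD, and $\mathbb E_{ab}(F(\theta)-F(\theta'))^2$ is the corresponding EDM. Put

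$$D_{ab}=\frac2{(\pi w)^2}\,\mathbb E_{ab}(\cos\theta-\cos\theta')^2.$$

This is at most 2 on edges, so $D$ is bounded.

The vectors $\sum_i\cos\theta_i\,x_{v,i}$ have mean 0 and mean squared norm $\frac12$. By the Efron–Stein inequality, their variance is at most $d$ times their average variance on a fibre. Thus

$$\operatorname{Var}D\ge\frac1{\pi^2w^2d}.\tag{4}$$

Let $\mu_{ab}$ be the law of $\pm(\theta-\theta')/(\pi w)$, weighted by $2\sin\theta\sin\theta'$. The addition formula for the cosine shows that $\hat\mu(\xi)\succeq0$. The measure $\mu_{aa}$ is supported at 0, and $\mu_{ab}$ is supported in $[-1,1]$ on edges. The total masses form the Gram matrix of $q$ vectors with mean squared norm 1 and mutual distances $O(w)$. So they all tend to 1.

The sine is concave on $[0,\pi]$, and therefore

$$(\cos\theta-\cos\theta')^2\ge(\theta-\theta')^2\sin\theta\sin\theta'.$$

The two sides differ by $O(|\theta-\theta'|^3)$. Hence the second moment of $\mu_{ab}$ is at most $D_{ab}$, and on edges it is $D_{ab}-O(w)$.

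Pass to a subsequence on which $D$ converges and the measures converge weakly. The limits satisfy the hypotheses of Lemma 2, so $\lim\operatorname{Var}D\le c^*(H)$. Now (4) gives the result. ■

## 5 Construction of feasible solutions

The idea is easiest to see on the hypercube. The matrix $\rho_{uv}=1-2t_{uv}$ is PSD and has zero row sums. For $|\rho|<1$, the numbers $\rho^{m^2}$ are the Fourier coefficients of a positive function on the circle, by Jacobi's triple product:

$$\sum_{m\in\mathbb Z}\rho^{m^2}\cos mx=\prod_{j\ge1}(1-\rho^{2j})\big(1+2\rho^{2j-1}\cos x+\rho^{4j-2}\big).\tag{5}$$

Taking this function as the density of the difference of two labels gives the desired mean square on edges, but not the desired support. We combine it with a product of kernels, which has the right support, and then restore the remaining constraints exactly.

Fix $\varepsilon\in(0,1)$ and a strict kernel $p$ of width $K$ and variance $\sigma^2$. Write $S_{ab}=|y_a-y_b|^2$ with $\sum_ay_a=0$. Implied constants may depend on $p$ and $\varepsilon$, as may $c_0>0$, which can change from line to line. We assume that $d$ is large. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. Put

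$$\omega=\log^2d,\qquad\eta=\omega^{-2},\qquad\gamma=\omega^{-5},\qquad\kappa=\frac1{2(1+2\gamma)d\sigma^2},$$

$$B=\Big\lfloor2\pi\sigma\sqrt{d/(1+\varepsilon)}\Big\rfloor,\qquad\xi_m=2\pi m/B\quad(-B/2<m\le B/2).$$

Then $\xi_1^2/2\ge(1+\varepsilon)\kappa$, and the ratio of the two sides tends to 1.

### 5.1 A correlation matrix

Let $\nu_v$ be the number $\big(\sum_k|y_{v_k}|^2-d\sigma^2\big)/(\gamma d\sigma^2)$, truncated to $[-1,1]$. Define

$$b_v=\sqrt{\gamma d\sigma^2(2-\nu_v)},\qquad\theta_v=\pi\max\{0,|\nu_v|-\tfrac12\},$$

$$\rho^0_{uv}=2\kappa\Big(\sum_k\langle y_{u_k},y_{v_k}\rangle+b_ub_v\Big),\qquad g_{uv}=\prod_k(1-\kappa S_{u_kv_k}),$$

$$\rho_{uv}=\cos\theta_u\cos\theta_v\,\rho^0_{uv}+\sin\theta_u\sin\theta_v\,g_{uv}.$$

We also write $\tau=\kappa\sum_kS_{u_kv_k}$, so that $c_0t\le\tau=O(t)$.

Call $w$ *typical for* $u$ if $t_{uw}\ge\frac13$, $\theta_w=0$ and $|\sum_k\langle y_{u_k},y_{w_k}\rangle|\le\gamma d$. By Hoeffding's inequality, for each $u$ all but a negligible fraction of the vertices are typical.

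**Lemma 5** *The matrix $\rho$ is PSD and has unit diagonal. Moreover:*

*(i) $0\le1-\rho_{uv}/g_{uv}=O(t^2/\gamma^2)$, and $\rho_{uv}<0$ implies $t\ge c_0$;*

*(ii) if $w$ is typical for $u$ and $v$, then $\rho_{uw}=O(\gamma)$ and $\rho_{uw}-\rho_{vw}=O(t_{uv})$.*

**Proof.** The matrix $\rho^0$ is a Gram matrix, and $g$ is a Kronecker power of $J-\kappa S\succeq0$. So $\rho\succeq0$. Since $\nu_u-\nu_v=O(t/\gamma)$, we have

$$\theta_u-\theta_v=O(t/\gamma),\qquad b_u-b_v=O\big(t\sqrt{d/\gamma}\big).$$

If $\cos\theta_u\cos\theta_v\ne0$, then no truncation occurs, and

$$\rho^0_{uv}=1-\tau-\kappa(b_u-b_v)^2.\tag{6}$$

Also $1-\tau\le g_{uv}\le1-\tau+\tau^2/2$ and $g_{uv}\ge c_0$. The unit diagonal and the first part of (i) now follow from the identity

$$g_{uv}-\rho_{uv}=\big(1-\cos(\theta_u-\theta_v)\big)g_{uv}+\cos\theta_u\cos\theta_v\,(g_{uv}-\rho^0_{uv}).$$

If $\rho_{uv}<0$, then (6) applies and is negative, so $\tau\ge1-O(\gamma)$.

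For (ii), note that $\rho_{uw}=\cos\theta_u\,\rho^0_{uw}$, that $\rho^0_{uw}=O(\gamma)$, and that $\rho^0_{uw}-\rho^0_{vw}=O(t_{uv})$. ■

### 5.2 The Fourier coefficients

We need integer exponents that equal $m^2$ for small $m$ and stay polylogarithmic for all $m$. Put

$$\beta_m=\cos^2(\xi_m/2),\quad N=\lceil d\omega^{-52}\rceil,\quad\ell_0(m)=\frac{1-\beta_m^N}{1-\beta_1^N},\quad\ell(m)=\lceil\ell_0(m)\rceil.$$

Here $\beta_m^N=\mathbb E\cos mX$, where $X/\xi_1$ is a sum of $N$ independent steps with law $(\frac14,\frac12,\frac14)$ on $\{-1,0,1\}$. The moment $\mathbb EX^2$ is of order $\omega^{-52}$, and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Use the inequality $1-\cos mX\le m^2(1-\cos X)$ and the Taylor bounds for the cosine. For $m\ne0$ they give

$$1\le\ell_0(m)\le\ell(m)\le m^2,\qquad\ell(m)=O(\omega^{52}),\qquad m^2-\ell_0(m)=O(m^4\omega^{-52}).$$

Consequently $\ell(m)=m^2$ for fixed $m$ and large $d$. Since $\min\{1,x^4\}\le|x|$, we also have

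$$\ell(m)-\ell_0(m)=O(|m|\,\omega^{-13}).\tag{7}$$

Define $P_0=J$ and, for $m\neq0$,

$$\Psi_m(u,v)=\prod_k\hat p_{u_kv_k}(\xi_m),\qquad P_m(u,v)=\Psi_m(u,v)\Big(\frac{\rho_{uv}}{g_{uv}}\Big)^{\ell(m)}.$$

The *density* of such a family of matrices is

$$f^P_{uv}(x)=\sum_mP_m(u,v)\cos(\xi_mx),\qquad x\in\mathbb Z_B.$$

All later families also have $J$ as their member of index 0.

**Lemma 6** *For $m\ne0$, the matrix $P_m$ is PSD and has unit diagonal. Moreover:*

*(i) if $h(u,v)=1$, then $P_m(u,v)=\Psi_m(u,v)+O(\omega^{62}/d^2)$;*

*(ii) if $u\ne v$, then $f^P_{uv}\ge-O(t\omega^{-3})$;*

*(iii) the row means $\alpha_m(u)=\frac1n\sum_wP_m(u,w)$ are $O(\gamma e^{-c_0m^2})$ up to a negligible term, and $\alpha_m(u)-\alpha_m(v)=O(m^2t_{uv})$.*

**Proof.** We have $P_m(u,v)=\rho_{uv}^{\ell(m)}Q_m(u,v)$, where $Q_m$ is the $d$-th Kronecker power of the matrix

$$R_m(a,b)=\hat p_{ab}(\xi_m)\,(1-\kappa S_{ab})^{-\ell(m)}.$$

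Note that $\kappa\ell(m)\le\xi_m^2/(2+2\varepsilon)$ and that $\max_m\kappa\ell(m)\to0$. As $\xi_m\to0$,

$$R_m=J-\big(\tfrac12\xi_m^2-\kappa\ell(m)\big)S+o(\xi_m^2).\tag{8}$$

For $\xi_m$ bounded away from 0, we have $R_m-\hat p(\xi_m)\to0$. By (3) and strictness, $R_m\succeq c_0\xi_m^2I$ for all $m\neq0$. The Schur product theorem now gives $P_m\succeq0$.

The matrix $R_m$ has unit diagonal. So its off-diagonal entries are at most $1-c_0\xi_m^2$ in absolute value. They also equal $1-O(\xi_m^2)$. Hence

$$|\Psi_m(u,v)|\le|Q_m(u,v)|\le e^{-c_0m^2t},\qquad Q_m(u,w)-Q_m(v,w)=O(m^2t_{uv}).\tag{9}$$

Part (i) follows from Lemma 5(i). Part (iii) follows from (9) and Lemma 5(ii), by averaging over typical $w$. In its second estimate the atypical vertices are absorbed, since $t_{uv}\ge1/d$ for $u\ne v$. For (ii) there are two cases.

*Case 1: $\rho_{uv}\ge0$.* Put $z=\rho_{uv}/g_{uv}\in[0,1]$. The sequence $z^{\ell_0(m)}$ is the Fourier transform of a probability measure on $\mathbb Z_B$. This measure is compound Poisson if $z>0$ and uniform if $z=0$. The sequence $\Psi_m(u,v)$ is also such a transform. So the density would be nonnegative if $\ell$ were replaced by $\ell_0$. Since $\ell_0\ge1$,

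$$0\le z^{\ell_0}-z^\ell\le(\ell-\ell_0)\,z\log(1/z)\le(\ell-\ell_0)(1-z).$$

By (7), (9) and Lemma 5(i), the replacement changes the density by at most

$$O(t^2\gamma^{-2}\omega^{-13})\sum_m|m|e^{-c_0m^2t}=O(t\omega^{-3}).$$

*Case 2: $\rho_{uv}<0$.* Then $t\ge c_0$, so $\zeta=\rho_{uv}e^{-\varepsilon\tau}$ satisfies $|\zeta|\le1-c_0$. For fixed $m$, (8) gives $P_m(u,v)=\zeta^{m^2}+o(1)$, uniformly over such pairs. The tails of the sum over $m$ are uniformly small by (9). So the density is within $o(1)$ of the series (5) at $\zeta$. The product in (5) shows that this series is bounded below by a positive constant. ■

### 5.3 Correcting the row sums and the edges

**Lemma 7** *There is a symmetric matrix $Y$, with blocks $Y_{uv}$ indexed by $\mathbb Z_B\times\mathbb Z_B$, such that $Y$ and $C=Y-J/B^2$ satisfy:*

*(a) $Y_{vv}=I/B$, and every block $C_{uv}$ has zero row and column sums;*

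*(b) $Y_{uv}\ge0$ if $h(u,v)=1$, and on edges $Y_{uv}(i,j)=0$ when $i,j$ have cyclic distance greater than $K+1$;*

*(c) all entries of $Y_{uv}$ are at least $d^{-3}$ if $h(u,v)\ge2$;*

*(d) $C\succeq d^{-2}I$ on $\mathbb R^V\otimes\mathbf 1^\perp$;*

*(e) $\frac1n\sum_vC_{uv}$ is negligible for every $u$.*

**Proof.** We modify the matrices $P_m$, $m\ne0$, in three steps.

*Step 1: row sums.* Let $T_{uu}=1$, and let $T_{uv}=e^{-\omega(h-1)/d}$ for $u\ne v$. The matrix $(e^{-\omega h/d})$ is a Kronecker power of a PSD matrix, so

$$T\succeq-(e^{\omega/d}-1)I.$$

The row means of $T$ are negligible. Moreover $T_{uv}=1$ for $h\le1$, and $1-T_{uv}\ge t/3$ for $h\ge2$.

Let $\Pi=I-J/n$, and let $\bar\alpha_m$ be the mean of $\alpha_m$. Put

$$a_m(u)=\sqrt{\eta+(1-\eta)\big(2\alpha_m(u)-\bar\alpha_m\big)},$$

$$P'_m(u,v)=(1-\eta)(\Pi P_m\Pi)(u,v)+a_m(u)a_m(v)T_{uv}.$$

Here $a_m(u)^2=\eta+O(\|\alpha_m\|_\infty)\sim\eta$. Thus $P'_m\succeq-O(1/(\omega d))I$, and the row means of $P'_m$ are negligible. Expanding the definition gives

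$$P'_m(u,v)=(1-\eta)P_m(u,v)+\eta T_{uv}-\tfrac12\big(a_m(u)-a_m(v)\big)^2-\big(a_m(u)a_m(v)-\eta\big)(1-T_{uv}).\tag{10}$$

In particular, the diagonal entries are 1.

We have $(a_m(u)-a_m(v))^2=O\big((\alpha_m(u)-\alpha_m(v))^2/\eta\big)$. So Lemma 6(iii) yields

$$\sum_{m\ne0}\big(a_m(u)-a_m(v)\big)^2=O(t\gamma/\eta),\qquad\sum_{m\ne0}\big|a_m(u)a_m(v)-\eta\big|=O(\gamma).$$

The term $\eta T_{uv}$ in (10), together with the weight $\eta$ at $m=0$, contributes at least $\eta(1-T_{uv})$ to the density. With Lemma 6(ii), we obtain for $h\ge2$

$$f^{P'}_{uv}\ge(\eta-O(\gamma))(1-T_{uv})-O(t\omega^{-3})\ge\eta t/4.\tag{11}$$

*Step 2: pairs with $h=1$.* On these pairs put

$$Z_m(u,v)=(1-\eta)\Psi_m(u,v)+\eta-P'_m(u,v),$$

and put $Z_m(u,v)=0$ elsewhere. Then $|Z_m(u,v)|\le d^{-7/4}$. This follows from (10) and Lemma 6(i), (iii), using the second estimate of (iii) for $|m|\le\omega$ and the first for $|m|>\omega$.

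With $\lambda=1/(\omega d)$ we have

$$\tfrac12\lambda I+Z_m+\frac{Z_m^2}{2\lambda}=\frac{(\lambda I+Z_m)^2}{2\lambda}\succeq0.$$

A vertex has $O(d)$ vertices at Hamming distance 1, and two distinct vertices share at most $q$ of them. So $Z_m^2/(2\lambda)$ has diagonal entries $O(\omega d^{-3/2})$ and off-diagonal entries $O(\omega d^{-5/2})$. Let $W_m$ be its restriction to the pairs with $h=2$. The rest of it has operator norm $O(\omega d^{-3/2})$. Therefore

$$P''_m:=P'_m+Z_m+W_m\succeq-O(1/(\omega d))\,I.$$

For $h\ge2$ the density has changed by $O(B\omega d^{-5/2})=o(\eta/d)$. By (11), it is still at least $\eta t/5$. If $u,v$ differ in one coordinate, with values $a,b$, then $f^{P''}_{uv}/B$ is exactly $(1-\eta)p_{ab}+\eta\delta_0$ reduced modulo $B$.

*Step 3: definiteness.* Put $P'''_m=\beta_mP''_m+(1-\beta_m)I$. This convolves the off-diagonal densities with $(\frac14,\frac12,\frac14)$. Since $1-\beta_m\ge c_0/d$, we get $P'''_m\succeq(c_0/d)I$. Steps 2 and 3 change each row sum by at most a polynomial in $d$, so the row means stay negligible.

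Define $Y_{uv}(i,j)=f^{P'''}_{uv}(i-j)/B^2$. The Fourier transform block-diagonalizes $C$ on $\mathbb R^V\otimes\mathbf 1^\perp$, with blocks $P'''_m/B$ for $m\ne0$. Since $B$ is of order $\sqrt d$, properties (a)–(e) follow. ■

### 5.4 Exact sizes and fixed vertices

**Lemma 8** *Let $\Lambda_v:\mathbb Z_B\to\{1,\dots,B\}$, $v\in V$, be maps of which all but a negligible fraction equal one bijection $\Lambda$. Then $H^d$ has a vector numbering with sizes $(1+o(1))n/B$ and the following properties:*

- *$x_{v,l}=0$ unless $l$ is in the range of $\Lambda_v$;*
- *on an edge $uv$, $\langle x_{u,l},x_{v,l'}\rangle>0$ only if $l=\Lambda_u(i)$ and $l'=\Lambda_v(j)$ for some $i,j$ at cyclic distance at most $K+1$.*

**Proof.** Identify the labels with $\mathbb Z_B$ through $\Lambda$, and regard all blocks as operators on $\mathbf 1^\perp\subset\mathbb R^B$. Write $\Lambda_v$ also for the 0–1 matrix with ones at $(i,\Lambda_v(i))$. Put $L_v=(I-J/B)\Lambda_v$. Then $\|L_v\|\le\sqrt B$, and $L_v=I$ on the set $V_0=\{v:\Lambda_v=\Lambda\}$.

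Let $L$ be the block column $(L_v)$. Let $\Gamma$ be the block column equal to $I/|V_0|$ on $V_0$ and to 0 elsewhere. Then $M=I-L\Gamma^T$ satisfies $ML=0$. For any symmetric $X$,

$$M^TXM-X=-\Gamma L^TX-XL\Gamma^T+\Gamma L^TXL\Gamma^T.$$

Write $|X|$ for the largest norm of a block of $X$. By (e), the blocks of $CL/n$ are negligible, and hence so is $|M^TCM-C|$.

Call a block *local* if $h\le1$. If $X$ is supported on local blocks, then $|M^TXM-X|=O(Bd/n)\,|X|$. So, on symmetric matrices of this kind, the map that sends $X$ to the local part of $M^TXM$ is within $\frac12$ of the identity. Consequently there is such an $X$, with $|X|$ negligible, for which

$$C'=M^T(C+X)M$$

agrees with $C$ on all local blocks.

The operator norm of $X$ is $O(d|X|)$, so $C'\succeq0$ by (d). Since $|C'-C|$ is negligible, (a)–(c) give $C'+J/B^2\ge0$. Finally, $C'L=0$.

Take Gram vectors $z_{v,i}$ of $C'$, and a unit vector $x_0$ orthogonal to them. Set

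$$x_{v,l}=\sum_{i:\,\Lambda_v(i)=l}\big(x_0/B+z_{v,i}\big).$$

Properties 1 and 2 of a vector numbering hold, as do the two stated support conditions. Property 3 follows from $C'L=0$, with sizes

$$n_l=\sum_v|\Lambda_v^{-1}(l)|/B=n/B+O(|V\setminus V_0|).\qquad■$$

We apply Lemma 8 twice. First let every $\Lambda_v$ be the natural identification. Lemma 1 then gives

$$\mathrm{cbw}_{ZKRW}(H^d)\le(1+o(1))(K+4)\,n/B.\tag{12}$$

Next let $1\le|U|\le n^{1-\delta}$, and let $\Lambda$ be the folding. We contract the labels towards 1 near $U$:

$$\Lambda_v(i)=1+\big\lfloor\lambda_v(\Lambda(i)-1)\big\rfloor,\qquad\lambda_v=\min\{1,\ d^{-2/3}h(v,U)\}.$$

At most $|U|(qd)^{d^{2/3}}\le n^{1-\delta+o(1)}$ vertices have $\lambda_v<1$, so Lemma 8 applies. Along an edge, $\lambda_v$ changes by at most $d^{-2/3}<1/B$. Hence the resulting width is at most $2K+3$. Also $x_{u,1}=x_0$ for all $u\in U$. By Lemma 1, uniformly in $U$,

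$$\mathrm{bw}_U(H^d)\le(1+o(1))(2K+6)\,n/B.\tag{13}$$

By Lemma 2 with $D=S$, we may choose $p$ with $K\ge1/\varepsilon$ and $\sigma^2\ge K^2(c^*(H)-\varepsilon)$. Now let $d\to\infty$ and then $\varepsilon\to0$ in (12) and (13). Together with (1) and Proposition 4, this proves the main result.

**Theorem 9** *Let $H$ be a fixed connected graph on $q\ge2$ vertices, let $n=q^d$, and fix $\delta\in(0,1)$. As $d\to\infty$, uniformly over all sets $U$ of at most $n^{1-\delta}$ vertices,*

$$\mathrm{bw}_{ZKRW}(H^d)\sim\mathrm{bw}_{dKS}(H^d)\sim\mathrm{bw}_U(H^d)\sim2\,\mathrm{cbw}_{ZKRW}(H^d)\sim\frac n{\pi\sqrt{c^*(H)\,d}}.$$

## 6 Near-tightness of a bounded level

In this section $c=c(H)$.

**Lemma 10** *As $d\to\infty$, $\ \mathrm{bw}(H^d)\le(1+o(1))\,n/\sqrt{2\pi cd}$.*

**Proof.** Let $f$ be 1-Lipschitz with variance $c$, and let $\lambda\in(0,1)$ be irrational. Number the vertices in increasing order of

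$$F(v)=\sum_{k\le d/2}\big(f(v_{2k-1})+\lambda f(v_{2k})\big).$$

Since $F$ is 1-Lipschitz, the bandwidth of this numbering is at most $n\sup_x\Pr(F\in[x,x+1])$. The summands are bounded, independent, identically distributed and non-lattice. By Stone's local limit theorem [21], the supremum is $(1+o(1))/\sqrt{2\pi\operatorname{Var}F}$. Finally let $\lambda\to1$. ■

The matching lower bound adapts the martingale proof by Barthe and Maurey [2] of Bobkov's isoperimetric inequality [5]. To keep the degree bounded, we replace the function that drives the induction by a polynomial. This idea is due to De, Mossel and Neeman [6].

We use Putinar's theorem [19] in the following form. Suppose that affine inequalities $g_j\ge0$ define a nonempty polytope. Then every polynomial that is positive on this polytope equals $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares.

**Lemma 11** *If $0<s<1/\sqrt{2\pi c}$, then there is $r=r(H,s)$ such that $\mathrm{bw}^{(r)}(H^d)>sn/\sqrt d$ for all large $d$.*

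**Proof.** Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. Then $\mathcal I\mathcal I''=-1$ and $\mathcal I(\frac12)=1/\sqrt{2\pi}$, and $\mathcal I$ vanishes at 0 and 1.

Choose small $\delta,\varepsilon>0$ and a smooth nondecreasing function $A:[0,1]\to[\delta,1-\delta]$ with $A(1-x)=1-A(x)$. Put $A_1=A'+2\delta$. By taking $A$ close to a step function, we can arrange that

$$\int_0^1\big(\mathcal I(A)+s\sqrt c\,A_1\big)<\mathcal I(\tfrac12)-4\varepsilon.\tag{14}$$

Suppose that $\mathcal E$ is feasible at level $r$ for some $k\le sn/\sqrt d$.

*Valid inequalities.* For an affine form $g$, call the inequality $g\ge0$ *valid* if $\mathcal E(gf^2)\ge0$ whenever $\deg f\le r-2$. Nonnegative combinations of valid inequalities are valid. If $F\ge0$, then $\sum_iF(i)X_{vi}\ge0$ is valid. On an edge $uv$, the inequality

$$\textstyle\sum_iF(i)X_{ui}+\sum_j\tilde F(j)X_{vj}\ge0$$

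is valid provided that $F(i)+\tilde F(j)\ge0$ for $|i-j|\le k$. Indeed, modulo the constraints its left side equals $\sum_{|i-j|\le k}(F(i)+\tilde F(j))(X_{ui}X_{vj})^2$.

For a word $w$ of length $j\le d$ over $V(H)$, let $M_w$ be the average of $\sum_iA(i/n)X_{vi}$ over the vertices $v$ with prefix $w$. Define $Z_w$ in the same way from $A_1$. For $j<d$, write $M=M_w$, $Z=Z_w$, and

$$m_a=\sqrt d\,(M_{wa}-M_w),\qquad z_a=\sqrt d\,(Z_{wa}-Z_w).$$

Then $\sum_am_a=\sum_az_a=0$. We claim that, for a constant $C_0$ and large $d$, the following inequalities are valid for all edges $ab$ of $H$:

$$\delta\le M\le1-\delta,\qquad0\le Z\le\max A_1,\qquad|z_a-z_b|\le C_0,\qquad|m_a-m_b|\le sZ.\tag{15}$$

The first two are immediate. The vertices with prefixes $wa$ and $wb$ are matched by edges. Averaging over this matching gives the third inequality, and also $|m_a-m_b|\le s(Z_{wa}-\delta)$. Since $H$ is connected, the third inequality implies $z_a\le qC_0$. Hence $Z_{wa}\le Z+\delta$ for large $d$, which gives the fourth.

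*A polynomial inequality.* Now treat $M,Z,m,z$ as real variables with $\sum_am_a=\sum_az_a=0$. Together with $0\le x\le1$, the inequalities (15) define a polytope $\mathcal P$ that does not depend on $d$. Put

$$\Omega(x,M,Z)=\sqrt{\mathcal I(M)^2+cs^2xZ^2},\qquad\mathcal D=\partial_x+\frac1{2q}\sum_a(m_a\partial_M+z_a\partial_Z)^2.$$

The function $\Omega$ is the Euclidean norm of $(\mathcal I(M),s\sqrt{cx}\,Z)$. By convexity of the norm,

$$(m_a\partial_M+z_a\partial_Z)^2\Omega\ge\mathcal I\mathcal I''m_a^2/\Omega=-m_a^2/\Omega.$$

On $\mathcal P$ we have $\frac1q\sum_am_a^2\le c(sZ)^2$, by the definition of $c$. Since $\partial_x\Omega=cs^2Z^2/(2\Omega)$, it follows that $\mathcal D\Omega\ge0$ on $\mathcal P$.

The function $\Omega$ is smooth in a neighbourhood of the range of $(x,M,Z)$. By $C^2$ approximation, there is a polynomial $\tilde\Omega$ with $|\tilde\Omega-\Omega|<\varepsilon$ and $\mathcal D\tilde\Omega>-\varepsilon$ on $\mathcal P$. The expression

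$$\Delta=y^{-2}\Big(\frac1q\sum_a\tilde\Omega(x+y^2,\,M+ym_a,\,Z+yz_a)-\tilde\Omega(x,M,Z)\Big)$$

is a polynomial in all variables, including $y$, and it equals $\mathcal D\tilde\Omega$ at $y=0$. Hence $\Delta+\varepsilon>0$ on $\mathcal P\times[0,y_0]$ for some $y_0>0$. Fix a Putinar certificate for this inequality. Choose $r$ large enough for this certificate and for $\deg\tilde\Omega$. This choice does not depend on $d$.

*Summation.* In the certificate, substitute $x=j/d$, $y=d^{-1/2}$ and the affine forms defined above. By validity of (15),

$$\frac1q\sum_a\mathcal E\,\tilde\Omega\big(\tfrac{j+1}d,M_{wa},Z_{wa}\big)\ge\mathcal E\,\tilde\Omega\big(\tfrac jd,M_w,Z_w\big)-\frac\varepsilon d.$$

Average over $w$ and sum over $j$. For the empty word, $M_w$ and $Z_w$ are constants modulo the constraints, and the first constant is $\frac12+o(1)$. For words of length $d$, the constraints turn the average into $\frac1n\sum_i\tilde\Omega(1,A(i/n),A_1(i/n))$. Therefore

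$$\int_0^1\Omega(1,A,A_1)\ge\mathcal I(\tfrac12)-3\varepsilon-o(1).$$

Since $\Omega(1,A,A_1)\le\mathcal I(A)+s\sqrt c\,A_1$, this contradicts (14). ■

Lemmas 10 and 11 give the following theorem.

**Theorem 12** *For every connected graph $H$ with at least two vertices and every $\varepsilon>0$, there is a level $r=r(H,\varepsilon)$ such that $\mathrm{bw}^{(r)}(H^d)\ge(1-\varepsilon)\,\mathrm{bw}(H^d)$ for all large $d$.*

The two lemmas also show that

$$\mathrm{bw}(H^d)\sim\frac n{\sqrt{2\pi c(H)\,d}}.\tag{16}$$

For hypercubes and powers of paths, (16) is known from [11, 3]; see [12] for Hamming graphs. What Theorem 12 adds is that the lower bound has certificates of bounded degree.

## 7 Tightness of the bounds

Dividing Theorem 9 by (16) and using (2), we obtain the limiting quality of the QAP bounds.

**Corollary 13** *For every fixed connected graph $H$ with at least two vertices,*

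$$\lim_{d\to\infty}\frac{\mathrm{bw}_{ZKRW}(H^d)}{\mathrm{bw}(H^d)}=\lim_{d\to\infty}\frac{\mathrm{bw}_{dKS}(H^d)}{\mathrm{bw}(H^d)}=\sqrt{\frac2\pi\cdot\frac{c(H)}{c^*(H)}}\le\sqrt{\frac2\pi}.$$

If $H$ is a clique or a tree, then $\mathrm{cbw}(H^d)=\mathrm{bw}(H^d)$ for large $d$. This follows from a standard lifting argument (compare [14, 16]). Take an optimal cyclic numbering. Its cyclic bandwidth $k$ is less than $n/4$, by Lemma 10. Represent the label differences on oriented edges by integers in $[-k,k]$. These sum to zero around triangles and 4-cycles, which generate the integer cycle space of $H^d$. So they are the differences of an injective integer-valued function, and $\mathrm{bw}(H^d)\le k$.

Table 1 combines these facts with Proposition 3. The hypercube is the case $H=K_2$.

| $H$ | $c(H)$ | $c^*(H)$ | $\mathrm{bw}_{ZKRW}/\mathrm{bw}$ and $\mathrm{bw}_{dKS}/\mathrm{bw}$ | $\mathrm{cbw}_{ZKRW}/\mathrm{cbw}$ |
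|---|---|---|---|---|
| $K_q$, $q$ even | $1/4$ | $1/4$ | $\sqrt{2/\pi}$ | $1/\sqrt{2\pi}$ |
| $K_q$, $q$ odd | $(1-q^{-2})/4$ | $1/4$ | $\sqrt{2(1-q^{-2})/\pi}$ | $\sqrt{(1-q^{-2})/(2\pi)}$ |
| $P_q$ | $(q^2-1)/12$ | $(q^2-1)/12$ | $\sqrt{2/\pi}$ | $1/\sqrt{2\pi}$ |

Table 1: Limits of the ratios on $H^d$ as $d\to\infty$.

Thus the equality $\mathrm{cbw}=\mathrm{bw}$ does not pass to the relaxations. On high-dimensional grids, the cyclic relaxation asymptotically loses a factor 2, which by (1) is the largest possible loss.

**Remark 14** *A discrepancy is already visible in the data of [8]. For $P_4\times P_4$, Tables 4 and 5 there report a positive value of the Povh–Rendl SDP for parts of sizes $5,8,3$. They also report $\mathrm{bw}_{ZKRW}=3$, computed from the cyclic relaxation. However, merging the first 5, the middle 3 and the last 8 labels of a full vector numbering of width 3 would give a Povh–Rendl solution of value 0. If those computations are correct, then $\mathrm{cbw}_{ZKRW}=3<4=\mathrm{bw}_{ZKRW}$ for this grid.*

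**Remark 15** *Merging labels also shows that the multi-block partition bounds of Rendl, Sotirov and Truden [20] never exceed $\mathrm{bw}_{ZKRW}$, whatever the number and sizes of the blocks. So the upper limit $\sqrt{2/\pi}$ applies to them too. Conversely, Lemma 1 shows that passing from blocks to single positions costs only a few blocks of width. For the related equivalence between the QAP and equipartition relaxations, see [9].*

## 8 Conclusion and summary

On high Cartesian powers of a fixed connected graph, the QAP bounds for bandwidth are determined asymptotically by one constant $c^*(H)$, and they miss at least a fifth of the bandwidth. Branching on $n^{1-\delta}$ vertices does not reduce this loss. A bounded level of the Lasserre hierarchy makes it arbitrarily small.

Our estimates take effect only for very large $d$, and they say nothing about growing $H$ at fixed $d$. In particular, the tightness of $\mathrm{bw}_{ZKRW}$ and $\mathrm{bw}_{dKS}$ on two-dimensional grids is not decided here.
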